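\documentclass[11pt,twoside,reqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The dimension of Proper Pareto fronts with a preset trade-off bound and the cost of approximating them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto front with $m$ objectives can have dimension $m-1$, and approximating it to accuracy $\varepsilon$ can require on the order of $\varepsilon^{-(m-1)}$ points. We show that a preset bound $M<m-1$ on Geoffrion's trade-offs always lowers this exponent. With no assumption on the problem data, the exponent is at most $mM/(M+1)$, and this is best possible whenever $M+1$ is an integer dividing $m$. For convex problems the worst-case exponent is exactly $m-\lceil m/(\lfloor M\rfloor+1)\rceil$, for all $m$ and $M$. A subdivision method attains these rates. We also give exact saddle point and KKT characterizations of the approximate solutions in the convex case, and show that for linear problems it is NP-hard to tell whether the least attainable bound is at most $1$ or equal to $m-1$.
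\end{abstract}

\section{Introduction}
A basic difficulty of multiobjective optimization is that there are too many solutions. With $m$ objectives the Pareto front can have dimension $m-1$. Papadimitriou and Yannakakis \cite{PY} showed that on the order of $\varepsilon^{-(m-1)}$ points suffice to approximate it to accuracy $\varepsilon$, and this many may be needed (see also \cite{Herzel}).

A natural way to discard solutions is to limit their trade-offs. Geoffrion \cite{Geoffrion} calls a Pareto solution proper if, for some $M$, a gain in one objective always entails a loss of at least $1/M$ times that gain in another. Shukla, Dutta, Deb and Kesarwani \cite{SDDK} studied the case in which the decision maker fixes $M$ in advance, and showed that the resulting notion is stable under approximation. A threshold on trade-offs also defines the proper knee region of Shukla, Braun and Schmeck \cite{SBS}, and has recently been used to reduce the effort of sampling a front \cite{HF}. The associated dominance cones are described in \cite{BS}.

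Our starting point is the article of Kesarwani, Shukla, Dutta and Deb \cite{KSDD}, which gives saddle point and KKT conditions for approximate solutions with a preset bound. The conditions are necessary with parameters $(M,\epsilon)$ and sufficient with the weaker parameters $((1+M)(m-1),2\epsilon)$. Its authors also note that equal weights give the bound $m-1$, show by example that smaller bounds occur, and raise the problem of finding the least bound for which a solution exists. This leads us to three questions.
\begin{itemize}
\item \textbf{Q1:} How much of the Pareto front can remain once the bound $M$ is imposed?
\item \textbf{Q2:} In the convex case, which multiplier rule describes the remaining points exactly, and what does it imply about their number?
\item \textbf{Q3:} What does it cost to approximate these points, and to find the least bound?
\end{itemize}
Our main results answer the first two questions in terms of the numbers
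\begin{equation}\label{eq:exp}
\alpha(m,M)=m-\frac{m}{M+1},\qquad
d(m,M)=m-\left\lceil\frac{m}{\lfloor M\rfloor+1}\right\rceil .
\end{equation}
For an arbitrary problem, the remaining part of the front has dimension at most $\alpha(m,M)$. If the objectives take values in $[0,1]$, the outcomes of all $\varepsilon$-approximate solutions with bound $M$ are covered by at most $4^m\varepsilon^{-\alpha(m,M)}$ balls of radius $\varepsilon$ (Theorem~\ref{thm:main}). For convex problems the exponent improves to $d(m,M)$ (Theorem~\ref{thm:convex}), and linear problems attain $d(m,M)$ for all $m$ and $M$. The two exponents agree when $M+1$ is an integer dividing $m$. With twelve objectives, for instance, the bounds $M=1,2,3,5$ give the exact worst-case exponents $6,8,9,10$ in place of $11$, with or without convexity. For $M\ge m-1$ there is no reduction in the worst case.

Concerning the third question, we show that the same exponents bound the number of scalar subproblems needed to approximate all the solutions (Theorem~\ref{thm:alg}). The least bound, on the other hand, is hard to find. Unless P${}={}$NP, no polynomial method for linear problems can guarantee a bound below $m-1$, even when a solution with bound $1$ exists (Theorem~\ref{thm:hard}).

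The closest general result on \textbf{Q1} that we know of is the sharp bound $m-1$ on the dimension of an antichain in $\R^m$; see Engel, Mitsis, Pelekis and Reiher \cite{EMPR}, whose work also rests on coordinate projections. A polyhedral special case of our result with $M=1$ is the bound $m/2$ on the dimension of a tight span \cite{Dress}. We are not aware of an earlier general bound whose exponent depends on $M$. Our main tool is a monotonicity formula for the volume of a thickened solution set. In the convex case we use a rank inequality for stochastic matrices due to Lavi \cite{Lavi}.

Section 2 fixes the notation. Section 3 treats arbitrary problems and Section 4 treats convex ones. Section 5 contains the computational results, and Section 6 records what remains open.

\section{Preliminaries and basic tools}
Let $m\ge2$ and $I=\{1,\dots,m\}$. We write $e$ for a vector of ones, $e_i$ for the unit vectors and $S^m$ for the unit simplex of $\R^m$. Inequalities between vectors are componentwise. The largest and smallest coordinates of $v$ are $\max v$ and $\min v$. The symbol $\|\cdot\|$ always denotes the maximum norm, or the matrix norm it induces.

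A set is $\delta$-separated if its distinct points are at distance at least $\delta$. For a bounded set $E$, let $N(E,\delta)$ be the largest size of a $\delta$-separated subset. The balls of radius $\delta$ around a maximal such subset cover $E$.

We study the problem (MOP)
$$\min f(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X,$$
where $X$ is any nonempty set and $f:X\to\R^m$ is any map. We call the problem CMOP if $X=\{x\in\R^n:g(x)\le0\}$ with $g=(g_1,\dots,g_l)$, and all $f_i$ and $g_r$ are finite convex functions on $\R^n$.

\begin{defn}[\cite{SDDK,KSDD}]\label{def:G}
Let $M>0$ and $\epsilon\in\R^m_+$. A point $x_0\in X$ is an $(M,\epsilon)$-Geoffrion proper solution if, whenever $x\in X$ and $f_i(x)<f_i(x_0)-\epsilon_i$, some $j\in I$ satisfies $f_j(x)>f_j(x_0)-\epsilon_j$ and
$$\frac{f_i(x_0)-f_i(x)-\epsilon_i}{f_j(x)-f_j(x_0)+\epsilon_j}\le M.$$
\end{defn}
The cited papers also require $x_0$ to be $\epsilon$-Pareto optimal, which follows from the existence of $j$. We denote the set of these solutions by $\G_{M,\epsilon}$ and put $\G_M=\G_{M,0}$. The sets grow with $M$ and $\epsilon$. The next lemma is a form of \cite[Proposition 4.1]{KSDD}.

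\begin{lem}\label{lem:basic}
A point $x_0\in X$ belongs to $\G_{M,\epsilon}$ if and only if, for every $x\in X$, the vector $h=f(x)-f(x_0)+\epsilon$ satisfies
\begin{equation}\label{eq:basic}
\min h+M\max h\ge0 .
\end{equation}
\end{lem}
\textit{Proof:} If $h\ge0$, both conditions hold at $x$. Otherwise Definition~\ref{def:G} says that $\max h>0$ and $-\min h\le M\max h$. The second inequality implies the first, because $\min h<0$.\hfill$\Box$\medskip

For $y\in\R^m$ define
\begin{equation}\label{eq:gap}
\Gamma_M(y)=\frac1{1+M}\sup_{x\in X}\bigl\{\max(y-f(x))-M\max(f(x)-y)\bigr\}.
\end{equation}
For a scalar $\varepsilon\ge0$, Lemma~\ref{lem:basic} shows that $x_0\in\G_{M,\varepsilon e}$ exactly when $\Gamma_M(f(x_0))\le\varepsilon$. Clearly $\Gamma_M(y)\le\Gamma_M(y')+\|y-y'\|$. Moreover, $-(1+M)\Gamma_M(y)$ is the least optimal value of the $m$ scalar problems
\begin{equation}\label{eq:sub}
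\inf_{x\in X}\ \bigl\{f_i(x)-y_i+M\max(f(x)-y)\bigr\},\qquad i\in I .
\end{equation}
These are convex programs for CMOP, and linear programs for linear data.

\begin{defn}
A set $E\subseteq\R^m$ is an $(M,\varepsilon)$-antichain if
\begin{equation}\label{eq:anti}
\max(y-y')\le M\max(y'-y)+(1+M)\varepsilon\quad\text{for all }y,y'\in E .
\end{equation}
\end{defn}
By Lemma~\ref{lem:basic}, $f(\G_{M,\varepsilon e})$ is an $(M,\varepsilon)$-antichain. The property passes to subsets and translates.

\section{The size of the set of $M$-Geoffrion solutions}
In this section we answer \textbf{Q1}. We replace each point of an antichain by a cube of side $s$. The trade-off bound makes the resulting set thin in every coordinate direction, and this forces its volume to grow quickly with $s$.

\begin{thm}\label{thm:mono}
Let $E\subset\R^m$ be a nonempty compact $(M,\varepsilon)$-antichain. Then
$$s\longmapsto\frac{\vol_m(E+[0,s]^m)}{(s+\varepsilon)^{m/(M+1)}}$$
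is nondecreasing on $(0,\infty)$.
\end{thm}
\textit{Proof:} Put $A_s=E+[0,s]^m$, $V(s)=\vol_m(A_s)$ and $\kappa=m/(M+1)$. Let $\pi_i$ be the projection that deletes coordinate $i$.

We first bound the sections of $A_s$ by lines parallel to $e_i$. Let $y+a$ and $y'+a'$ be two points of $A_s$ on such a line, where $y,y'\in E$ and $a,a'\in[0,s]^m$. Order them so that $(y+a)-(y'+a')=\lambda e_i$ with $\lambda\ge0$. Then
$$y'-y=a-a'-\lambda e_i\le se\qquad\text{and}\qquad y_i-y_i'\ge\lambda-s .$$
By \eqref{eq:anti}, $\lambda-s\le Ms+(1+M)\varepsilon$. Each section therefore has diameter at most $(1+M)(s+\varepsilon)$, and Fubini's theorem gives
\begin{equation}\label{eq:thin}
V(s)\le(1+M)(s+\varepsilon)\vol_{m-1}(\pi_iA_s)\quad\text{for all }i\in I .
\end{equation}

We next bound the growth of $V$ from below. Given $\eta>0$, put $B_0=A_s$ and $B_i=B_{i-1}+[0,\eta]e_i$, so that $B_m=A_{s+\eta}$. In passing from $B_{i-1}$ to $B_i$, every nonempty section parallel to $e_i$ gains the interval of length $\eta$ above its highest point. Since $B_{i-1}\supseteq A_s$, we obtain
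$$\vol_m(B_i)\ge\vol_m(B_{i-1})+\eta\vol_{m-1}(\pi_iA_s).$$
Summing over $i$ and using \eqref{eq:thin},
\begin{equation}\label{eq:growth}
V(s+\eta)\ge V(s)\left(1+\frac{\kappa\eta}{s+\varepsilon}\right).
\end{equation}

Finally, let $0<s<t$ and $q=(t+\varepsilon)/(s+\varepsilon)$. Applying \eqref{eq:growth} successively along the points $s_j=(s+\varepsilon)q^{j/p}-\varepsilon$, $j=0,\dots,p$, we get
$$V(t)\ge V(s)\bigl(1+\kappa(q^{1/p}-1)\bigr)^p .$$
As $p\to\infty$, the right side tends to $V(s)q^\kappa$.\hfill$\Box$\medskip

We can now prove our main result. It requires neither convexity nor continuity, and it covers discrete problems.

\begin{thm}\label{thm:main}
For every MOP and every $M>0$, the set $f(\G_M)$ has Hausdorff dimension at most $\alpha(m,M)=mM/(M+1)$. If $f(X)\subseteq[0,1]^m$, then for all $\varepsilon\ge0$ and $0<\delta\le1$,
\begin{equation}\label{eq:main}
N\bigl(f(\G_{M,\varepsilon e}),\delta\bigr)\le2^m\Bigl(1+\frac\varepsilon\delta\Bigr)^{m/(M+1)}\delta^{-mM/(M+1)} .
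\end{equation}
In particular, $N(f(\G_{M,\varepsilon e}),\varepsilon)\le4^m\varepsilon^{-mM/(M+1)}$ for $0<\varepsilon\le1$.
\end{thm}
\textit{Proof:} Let $F\subseteq[0,1]^m$ be a nonempty $\delta$-separated $(M,\varepsilon)$-antichain, and let $\kappa=m/(M+1)$. The cubes $y+[0,\delta]^m$, $y\in F$, have disjoint interiors, and $F+[0,1]^m\subseteq[0,2]^m$. Comparing $s=\delta$ with $s=1$ in Theorem~\ref{thm:mono} gives
$$|F|\,\delta^m\le2^m\left(\frac{\delta+\varepsilon}{1+\varepsilon}\right)^{\kappa}\le2^m(\delta+\varepsilon)^\kappa .$$
This proves \eqref{eq:main}. With $\varepsilon=0$, it also shows that the part of $f(\G_M)$ in any unit cube has upper box dimension at most $m-\kappa$. Countably many unit cubes cover $\R^m$, so the bound on the Hausdorff dimension follows.\hfill$\Box$

\begin{cor}
If all objectives take values in $\{0,1,\dots,K\}$, where $K\ge1$, then $|f(\G_M)|\le2^mK^{mM/(M+1)}$.
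\end{cor}
\textit{Proof:} Apply \eqref{eq:main} to $f/K$ with $\varepsilon=0$ and $\delta=1/K$.\hfill$\Box$\medskip

Without a trade-off bound, such a problem can have on the order of $K^{m-1}$ efficient outcomes. The next example supplies the lower bounds used throughout the article.

\begin{example}\label{ex:sharp}\rm
Let $k=\lfloor M\rfloor+1$ and split $I$ into $\lceil m/k\rceil$ nonempty blocks of size at most $k$. Let $f$ be the identity on
$$X=\Bigl\{x\in\R^m_+:\ \sum_{j\in B}x_j=1\text{ for every block }B\Bigr\}.$$
A difference $h$ of feasible points sums to zero on each block. Hence $\max h\ge0$, and for $i\in B$,
$$-h_i=\sum_{j\in B\setminus\{i\}}h_j\le(k-1)\max h\le M\max h .$$
Thus $\G_M=X$. This polytope has dimension $d(m,M)$, so $N(f(\G_M),\delta)\ge c\,\delta^{-d(m,M)}$ for all $\delta>0$ small enough, with $c>0$ independent of $\delta$.

Consequently, the exponent in Theorem~\ref{thm:main} is best possible when $M+1$ is an integer dividing $m$. For every integer $M$ it exceeds the best exponent by less than one.
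\end{example}

\begin{remark}\rm
There are natural problems in which every Pareto solution has a small bound. Minimize $x\in\R^m$ subject to constraints $\sum_{j\in B}x_j\ge b_B$ with $|B|\le M+1$. At a Pareto solution each index lies in an active constraint, so the argument of Example~\ref{ex:sharp} places the solution in $\G_M$. For the constraints $x_i+x_j\ge\rho(i,j)$, $i,j\in I$, where $\rho$ is a metric, the Pareto set is the tight span of $\rho$. Taking $M=1$ recovers the bound $m/2$ on its dimension \cite{Dress}.
\end{remark}

\section{Convex problems: saddle points, KKT conditions and the exact exponent}
We now turn to \textbf{Q2}. For CMOP let
$$L(x,w,\mu)=\langle w,f(x)\rangle+\langle\mu,g(x)\rangle .$$
Let $\mathcal W_M$ be the compact set of $m\times m$ matrices whose rows $w^1,\dots,w^m$ satisfy
$$w^i\in S^m\quad\text{and}\quad w^i_i\ge\frac1{1+M}.$$
For a convex function $\varphi$ and $\eta\ge0$, the inclusion $0\in\partial_\eta\varphi(x_0)$ means that $\varphi(x)\ge\varphi(x_0)-\eta$ for all $x$.

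The multipliers below come from the separation argument of \cite{Geoffrion} and \cite[Theorems 4.4 and 4.6]{KSDD}. Two changes remove the loss in the converse statements of \cite[Theorems 4.6 and 4.8]{KSDD}. We do not add the $m$ conditions together, and we let stationarity and complementarity share a single error allowance.

\begin{thm}\label{thm:kkt}
Consider CMOP, and let $x_0\in X$, $M>0$ and $\epsilon\in\R^m_+$. The following are equivalent.
\begin{description}
\item[$(a)$] $x_0\in\G_{M,\epsilon}$.
\item[$(b)$] There is $W\in\mathcal W_M$ with $W(f(x)-f(x_0)+\epsilon)\ge0$ for all $x\in X$.
\end{description}
Suppose also that the Slater condition holds, that is, some $\hat x$ has $g_r(\hat x)<0$ for all $r$. Then $(a)$ is equivalent to each of the following.
\begin{description}
\item[$(c)$] There are $W\in\mathcal W_M$ and $\mu^1,\dots,\mu^m\in\R^l_+$ such that
$$L(x_0,w^i,\mu)\le L(x,w^i,\mu^i)+\langle w^i,\epsilon\rangle$$
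for all $i\in I$, $x\in\R^n$ and $\mu\in\R^l_+$.
\item[$(d)$] There are $W\in\mathcal W_M$ and $\mu^1,\dots,\mu^m\in\R^l_+$ such that, for all $i\in I$,
$$\eta_i:=\langle w^i,\epsilon\rangle+\langle\mu^i,g(x_0)\rangle\ge0\quad\text{and}\quad0\in\partial_{\eta_i}L(\cdot,w^i,\mu^i)(x_0).$$
\end{description}
\end{thm}
\textit{Proof:} Put $h(x)=f(x)-f(x_0)+\epsilon$. By Lemma~\ref{lem:basic}, $(a)$ says that for each $i$ the convex system
$$h_i(x)+Mh_j(x)<0\quad(j\in I),\qquad x\in X,$$
has no solution. By the theorem of the alternative \cite[Theorem 21.1]{Rock}, this happens exactly when some $\tau\in S^m$ satisfies $\langle e_i+M\tau,h(x)\rangle\ge0$ on $X$. As $\tau$ runs through $S^m$, the vector $(e_i+M\tau)/(1+M)$ runs through all $w\in S^m$ with $w_i\ge1/(1+M)$. Hence $(a)$ and $(b)$ are equivalent.

Under the Slater condition, Lagrangian duality \cite[Theorem 28.2]{Rock} shows that row $i$ of $(b)$ holds if and only if some $\mu^i\in\R^l_+$ satisfies
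\begin{equation}\label{eq:dual}
L(x,w^i,\mu^i)\ge\langle w^i,f(x_0)\rangle-\langle w^i,\epsilon\rangle\quad\text{for all }x\in\R^n .
\end{equation}
Since $x_0$ is feasible, $\sup_{\mu\ge0}L(x_0,w^i,\mu)=\langle w^i,f(x_0)\rangle$, so \eqref{eq:dual} is the condition in $(c)$. The right side of \eqref{eq:dual} equals $L(x_0,w^i,\mu^i)-\eta_i$, and taking $x=x_0$ in \eqref{eq:dual} gives $\eta_i\ge0$. Thus \eqref{eq:dual} is also the condition in $(d)$.\hfill$\Box$\medskip

By $(b)$, a point of $\G_M$ minimizes $m$ weighted sums at once. The next lemma says how many of their weight vectors must be linearly independent. It is a form of the diagonal-rank theorem of Lavi \cite[Theorem 3.1]{Lavi}, proved there with Tverberg's theorem. For completeness we give a different proof, using a partition argument of Lov\'asz \cite{Lovasz}.

\begin{lem}\label{lem:rank}
Every $W\in\mathcal W_M$ has rank at least $\lceil m/k\rceil$, where $k=\lfloor M\rfloor+1$.
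\end{lem}
\textit{Proof:} We prove $\rank W\ge m/k$ for all nonnegative $m\times m$ matrices, $m\ge1$, with row sums at most $1$ and diagonal entries at least $1/(1+M)$. A simultaneous permutation of rows and columns makes $W$ block triangular with irreducible diagonal blocks. These blocks satisfy the same hypotheses, and $\rank W$ is at least the sum of their ranks. We may therefore assume that $W$ is irreducible.

The Perron--Frobenius theorem gives a vector $p$ with positive entries and $p^\top W\le p^\top$. In $A=\operatorname{diag}(p)W$, both row $i$ and column $i$ have sum at most $p_i$, and $a_{ii}\ge p_i/(1+M)$. Thus the symmetric nonnegative matrix $C=(A+A^\top)/2$ satisfies
$$\sum_{j\ne i}c_{ij}\le Mc_{ii}\quad\text{for all }i .$$

Split the indices into $k$ possibly empty classes so as to minimize the sum of $c_{ij}$ over pairs $i<j$ lying in a common class. Moving one index to another class cannot decrease this sum. Hence, if $i$ lies in the class $S$,
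$$\sum_{j\in S\setminus\{i\}}c_{ij}\le\frac1k\sum_{j\ne i}c_{ij}\le\frac Mk\,c_{ii}<c_{ii}.$$
The principal submatrix $C_S$ is therefore positive definite. Since $v^\top A_Sv=v^\top C_Sv$, the submatrices $A_S$ and $W_S$ are nonsingular. Some class has at least $m/k$ elements, and the lemma follows.\hfill$\Box$\medskip

We now show that the solution set splits into boundedly many pieces, on each of which $d(m,M)$ objectives determine all the others. For $J\subseteq I$ put $\|v\|_J=\max_{j\in J}|v_j|$, with $\|v\|_\emptyset=0$.

\begin{thm}\label{thm:convex}
Let $M>0$ and $d=d(m,M)$. There are constants $K$, $C$ and $C'$, depending only on $m$ and $M$, such that the following hold for every CMOP and every $\varepsilon\ge0$.
\begin{description}
\item[$(i)$] The set $f(\G_{M,\varepsilon e})$ is a union of at most $K$ sets $E$, each having an index set $J$ with $|J|=d$ and
\begin{equation}\label{eq:graph}
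\|y-y'\|\le C\bigl(\|y-y'\|_J+\varepsilon\bigr)\quad\text{for all }y,y'\in E .
\end{equation}
In particular, $f(\G_M)$ is covered by $K$ Lipschitz graphs over $d$ coordinates.
\item[$(ii)$] If $f(X)\subseteq[0,1]^m$, $0<\delta\le1$ and $\varepsilon\le\delta$, then
$$N(f(\G_{M,\varepsilon e}),\delta)\le C'\delta^{-d}.$$
\end{description}
For all $m$ and $M$, the exponent $d$ is attained by a linear problem.
\end{thm}
\textit{Proof:} Let $W_0\in\mathcal W_M$. By Lemma~\ref{lem:rank}, it has $m-d$ independent columns. Let $J$ index the other $d$ columns. Then $W_0v=0$ and $\|v\|_J=0$ imply $v=0$, so there is $C_0>0$ with
\begin{equation}\label{eq:inv}
\|v\|\le C_0\bigl(\|W_0v\|+\|v\|_J\bigr)\quad\text{for all }v\in\R^m .
\end{equation}
Associate with $W_0$ the open ball $U=\{W:\|W-W_0\|<1/(2C_0)\}$. Finitely many of these balls, say $K$, cover $\mathcal W_M$. This choice does not involve the problem data.

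For each chosen ball $U$, let $E$ consist of the outcomes $f(x_0)$ for which Theorem~\ref{thm:kkt}$(b)$ holds with $\epsilon=\varepsilon e$ and some $W\in U$. The union of these sets is $f(\G_{M,\varepsilon e})$. Let $y,y'\in E$ have matrices $W,W'\in U$, and put $v=y'-y$. Since $We=W'e=e$, we have
$$Wv\ge-\varepsilon e\qquad\text{and}\qquad W'v\le\varepsilon e .$$
Both $Wv$ and $W'v$ are within $\|v\|/(2C_0)$ of $W_0v$. Therefore
$$\|W_0v\|\le\varepsilon+\frac{\|v\|}{2C_0}.$$
Substituting in \eqref{eq:inv} gives $\|v\|\le2C_0(\|v\|_J+\varepsilon)$. This proves $(i)$, with $C$ the largest of the $K$ numbers $2C_0$.

For $(ii)$, cut $[0,1]^J$ into at most $(2/\delta)^d$ cubes of side at most $\delta$. By \eqref{eq:graph}, the part of $E$ above one cube has diameter at most $2C\delta$. It therefore contains at most $(2C+1)^m$ points of a $\delta$-separated set, and we may take $C'=2^dK(2C+1)^m$. The last assertion is Example~\ref{ex:sharp}.\hfill$\Box$\medskip

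The same dimension bound holds for polynomial problems, whether or not they are convex.

\begin{cor}
If $X$ and $f$ are semialgebraic, then $\dim f(\G_M)\le d(m,M)$.
\end{cor}
\textit{Proof:} By the Tarski--Seidenberg theorem, $f(\G_M)$ is semialgebraic. If it is nonempty, it contains a smooth submanifold of the same dimension \cite{BCR}. Let $T$ be a tangent space of this submanifold. Each $h\in T$ is a limit of positive multiples of differences of points of $f(\G_M)$, so it satisfies \eqref{eq:basic}. Thus $0$ is an $(M,0)$-Geoffrion proper solution for the identity map on $T$. Theorem~\ref{thm:kkt} gives $W\in\mathcal W_M$ with $Wh\ge0$ on $T$. As $T$ is a subspace, $T\subseteq\ker W$, and Lemma~\ref{lem:rank} applies.\hfill$\Box$\medskip

Some regularity is needed here: $d(m,M)$ cannot replace $\alpha(m,M)$ in Theorem~\ref{thm:main}.

\begin{example}\label{ex:fractal}\rm
Let $m=3$, $M=1.99$, $r=3/10$ and $\sigma(x)=x_1+x_2+x_3$. Put
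$$X=\Bigl\{\sum_{j\ge0}r^ja^j:\ a^j\in\{0,e_1,e_2,e_3\}\Bigr\},\qquad f(x)=3x-\tfrac{21}{20}\sigma(x)e .$$
Suppose two digit sequences first differ at position $j$, with digits $a$ and $a'$. The difference of their sums is $r^jw$, where $w=a-a'+p-p'$ with $p,p'\ge0$ and $\sigma(p),\sigma(p')\le3/7$. Let $\gamma\ge0$ be the difference between the two largest coordinates of $w$, and put $h=f(w)$. Then $\|h\|<6$ and
$$\min h+2\max h=3\bigl(\gamma-\sigma(w)/20\bigr).$$
If $a\ne0$, then $\gamma\ge1/7$ and $\sigma(w)\le10/7$. If $a=0$, then $\sigma(w)\le-4/7$. In both cases $\min h+2\max h\ge3/35$. It follows that $\min h+M\max h>0$ and $\|h\|\ge1/35$.

Hence $\G_M=X$ and $N(f(X),r^j/35)\ge4^j$ for all $j$. The exponent of this problem is at least $\log4/\log(10/3)>1.15$, whereas $d(3,1.99)=1$.
\end{example}

\section{Computing $M$-Geoffrion solutions and the least bound}
It remains to answer \textbf{Q3}. We first show that $f(\G_M)$ can be approximated without approximating the whole front. This is possible because Theorems~\ref{thm:main} and~\ref{thm:convex} count approximate solutions as well as exact ones. By a subproblem we mean one of the problems \eqref{eq:sub}, or a Chebyshev problem $\min_{x\in X}\max(f(x)-z)$ with $z\in\R^m$. We assume that subproblems are solved exactly.

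\begin{thm}\label{thm:alg}
Let $f(X)$ be a closed subset of $[0,1]^m$, and let $M\ge1$ and $0<\varepsilon\le1$. Put $\beta=d(m,M)$ for CMOP and $\beta=\alpha(m,M)$ otherwise. By solving $O(\varepsilon^{-\beta})$ subproblems one can find a finite set $R\subseteq\G_{M,\varepsilon e}$ such that every point of $f(\G_M)$ is within distance $\varepsilon$ of $f(R)$. The implied constant depends only on $m$ and $M$.
\end{thm}
\textit{Proof:} Put $b=1+M$. To test a cube $Q=\{y:z-se\le y\le z\}$, compute a minimizer $x_Q$ of $\max(f(x)-z)$ over $X$. Accept $Q$ if
\begin{equation}\label{eq:test}
z-bse\le f(x_Q)\le z\qquad\text{and}\qquad\Gamma_M(f(x_Q))\le bs .
\end{equation}
A test takes $m+1$ subproblems. If $Q$ is accepted, then $x_Q\in\G_{M,bse}$, and every point of $Q$ is within $bs$ of $f(x_Q)$.

First test $[0,1]^m$. At each later level, divide every accepted cube of the previous level into $2^m$ equal cubes and test these. Stop at the first level with $bs\le\varepsilon$, and let $R$ consist of the points $x_Q$ of the cubes accepted there. Then $R\subseteq\G_{M,\varepsilon e}$.

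Suppose that a tested cube $Q$ contains a point $y^*\in f(\G_M)$. Since $y^*\le z$, the choice of $x_Q$ gives $f(x_Q)\le z\le y^*+se$. Lemma~\ref{lem:basic} then gives
$$f(x_Q)\ge y^*-Mse\ge z-bse .$$
In particular $\|f(x_Q)-y^*\|\le bs$, so $\Gamma_M(f(x_Q))\le\Gamma_M(y^*)+bs\le bs$. Thus $Q$ is accepted. By induction, the accepted cubes cover $f(\G_M)$ at every level, which proves the approximation property.

To count the accepted cubes of side $s$, take a maximal $bs$-separated subset $F$ of $f(\G_{M,bse})$. Each accepted cube lies in a ball of radius $2bs$ around a point of $F$. Comparing volumes, there are at most $(4b)^m|F|$ of them. If $bs>1$, then $|F|\le1$. Otherwise $|F|=O(s^{-\beta})$ by Theorem~\ref{thm:main} or Theorem~\ref{thm:convex}. Since $\beta\ge1$ and the final side exceeds $\varepsilon/(2b)$, the sum over all levels is $O(\varepsilon^{-\beta})$.\hfill$\Box$

\begin{remark}\rm
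If the method returns $R=\emptyset$, it has certified that $\G_M=\emptyset$. In Example~\ref{ex:sharp}, any admissible $R$ has at least $N(X,3\varepsilon)=\Omega(\varepsilon^{-d(m,M)})$ points. Among methods that obtain each output point from a subproblem, the rate is therefore optimal for convex problems. It is also optimal for arbitrary problems when $M+1$ is an integer dividing $m$.
\end{remark}

We finally consider the least bound for which a solution exists, the problem raised after Theorem 4.2 of \cite{KSDD}. By that theorem, any minimizer of $f_1+\dots+f_m$ lies in $\G_{m-1}$. The next result shows that this guarantee cannot be improved efficiently.

\begin{thm}\label{thm:hard}
Consider problems with rational data in which $f$ is affine, $X$ is a nonempty polytope given by inequalities, and $m$ is part of the input.
\begin{description}
\item[$(i)$] It is NP-hard to distinguish the case $\G_1\ne\emptyset$ from the case in which $\G_M=\emptyset$ for every $M<m-1$.
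\item[$(ii)$] For each fixed rational $M\ge1$, deciding whether $\G_M\ne\emptyset$ is NP-complete.
\item[$(iii)$] For each fixed rational $M\in(0,1)$, this can be decided in polynomial time.
\end{description}
\end{thm}
\textit{Proof:} $(i)$ Take a 3-SAT formula in $n$ variables with three literals in each clause. Represent the literals by $x_j$ and $1-x_j$. Let $P$ be the set of $x\in[0,1]^n$ at which the literals of every clause sum to at least $1$. Then $e/2\in P$, and the integer points of $P$ are the satisfying assignments. Let $X$ consist of all $(x,u,v,t)\in P\times\R^{3n}_+$ with
$$t\le x,\qquad t\le e-x,\qquad\sigma:=\sum_{j=1}^n(u_j+v_j)\le\frac1n\sum_{j=1}^nt_j .$$
Define $m=2n+1$ objectives by
$$f(x,u,v,t)=(x+u,\ e-x+v,\ -\sigma).$$

Suppose $x^*\in P$ is integral. For any feasible $(x,u,v,t)$ put $D=\|x-x^*\|$. Then $t_j\le|x_j-x^*_j|\le D$, so $\sigma\le D$. The difference
$$h=f(x,u,v,t)-f(x^*,0,0,0)=(x-x^*+u,\ x^*-x+v,\ -\sigma)$$
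has $\min h\ge-D$ and $\max h\ge D$. By Lemma~\ref{lem:basic}, $(x^*,0,0,0)\in\G_1$.

Suppose instead that $P$ has no integer point. Fix $x\in P$ and put
$$\lambda=\frac1n\sum_{j=1}^n\min\{x_j,1-x_j\}>0 .$$
The outcomes attainable with this $x$ are exactly the vectors $(x,e-x,-\lambda)+z$ with $z\in\lambda S^m$. Every such $z$ has a positive coordinate $z_i$. For small $\eta>0$, the step $h=\eta(e-me_i)$ keeps $z+h$ in $\lambda S^m$. If $M<m-1$, then
$$\min h+M\max h=\eta(M-m+1)<0 .$$
Hence no feasible point lies in $\G_M$.

$(ii)$ Hardness follows from $(i)$ after adding unused variables so that $2n>M$. For membership in NP, let $x_0\in\G_M$ and take $W$ from Theorem~\ref{thm:kkt}$(b)$. The common minimizers of the functions $\langle w^i,f\rangle$ form a nonempty face of $X$, and the same theorem puts this face in $\G_M$. So $\G_M$ contains a vertex of $X$. A vertex has polynomial encoding length, and it can be tested with the $m$ linear programs \eqref{eq:sub}.

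$(iii)$ Compute an integer $B\ge1$ of polynomial length that bounds the absolute values and the denominators of all objective values at vertices of $X$ \cite[Chapter 10]{Schrijver}. Suppose that $\G_M\ne\emptyset$, and let $y^*$ be the outcome of a vertex in $\G_M$. We maintain a pair $(z,D)$ with
$$z-De\le y^*\le z,$$
starting from $z=Be$ and $D=2B$. Given such a pair, solve the linear programs
$$\ell_i=\min\{f_i(x):x\in X,\ f(x)\le z\},\qquad i\in I .$$
Every $x$ admitted here has $\max(f(x)-y^*)\le D$, so $f(x)\ge y^*-MDe$ by Lemma~\ref{lem:basic}. Hence $\ell\le y^*\le\ell+MDe$. Obtain the new $z$ by rounding the coordinates of $\ell+MDe$ up to multiples of $(1-M)D/2$, and replace $D$ by $(1+M)D/2$. The new pair again encloses $y^*$.

After $O(\log(2B)/(1-M))$ steps we have $D<1/(2B^2)$, and the rounding keeps all numbers of polynomial length. Continued fractions now recover $y^*$ from $z$ \cite[Section 6.1]{Schrijver}. For an arbitrary input, run the same procedure and check by linear programming that the resulting candidate $y$ satisfies $y\in f(X)$ and $\Gamma_M(y)\le0$. If it does, then $\G_M\ne\emptyset$. If this check or any earlier step fails, then $\G_M=\emptyset$.\hfill$\Box$

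\section{Concluding remarks}
The value $M=m-1$ separates two kinds of behaviour. At or above it, any minimizer of the sum of the objectives is a solution, and the outcomes of the solutions can have the full dimension $m-1$. Below it, solutions may fail to exist, and it can be NP-hard to decide whether they do. Their outcomes, however, always form a set of smaller dimension, which can be approximated with correspondingly fewer scalar subproblems.

We have determined the worst-case dimension for all $m$ and $M$ when the problem is convex or semialgebraic. For arbitrary problems with $1\le M<m-1$, our upper and lower bounds meet only when $M+1$ is an integer dividing $m$. In the other cases the best exponent lies between $d(m,M)$ and $\alpha(m,M)$, and Example~\ref{ex:fractal} shows that it can exceed $d(m,M)$. We leave its exact value open.

\end{document}
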